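# A Sharp Threshold for Learning Approximate Stackelberg Equilibria in Gaussian Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when approximate differential Stackelberg equilibria can be learned in a class of large nonconvex-nonconcave zero-sum games. The cost is a Gaussian field, whose covariance is any finite mixture of squared-exponential kernels, plus a quadratic regularizer for each player. The two action dimensions grow proportionally. We find an explicit threshold for the follower's regularization that does not depend on the normalized kernel. Above it, simultaneous gradient play with momentum and annealed smoothing, started at the origin, reaches an approximate equilibrium with high probability after a dimension-independent number of gradient evaluations. The guarantee includes the second-order conditions of both players. Below the threshold, every algorithm needs a number of gradient or Hessian-vector queries at least linear in the dimension, and if the leader is weakly regularized, then with high probability no equilibrium exists. We also identify a regime in which the order of play is what makes learning possible: there, approximate Stackelberg equilibria take a bounded number of queries, while Nash equilibria exist but take at least linearly many.

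## 1 Introduction

Adversarial training is a zero-sum game between two players with very many parameters. The cost is usually not convex for the minimizing player and not concave for the maximizing player, so one looks for local equilibria. A local Nash equilibrium treats the players symmetrically. A local Stackelberg equilibrium lets one player, the leader, anticipate the response of the other.

Fiez, Chasnov and Ratliff [1] introduced differential Stackelberg equilibria and proved convergence to them from within a region of attraction, or under global stability assumptions. Their experiments suggest something stronger. Ordinary gradient play, with no special initialization, reached points where the leader's own Hessian was indefinite but the Stackelberg conditions held. They proposed that Stackelberg equilibria may be easier to find than Nash equilibria.

Local stability theory cannot test this proposal, because it does not say whether a region of attraction is ever reached. We study it for random games, where the global question can be answered exactly.

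**Contributions.** We consider the cost $f(x,y)=V(x,y)+\frac a2\|x\|^2-\frac b2\|y\|^2$ on $\mathbb R^N$. Here $a,b>0$, the field $V$ is Gaussian as in Assumption 1, and each player controls a fixed fraction of the coordinates. Results hold with probability tending to one as $N\to\infty$, at a small accuracy that does not depend on $N$. The threshold $b_*(a)$ is given in (3).

- If $b>b_*(a)$, an uncoupled gradient rule reaches an approximate differential Stackelberg equilibrium from the origin with $O(1)$ gradient evaluations (Theorem 1).
- If $b<b_*(a)$, no algorithm does so with $o(N)$ queries. If also $a$ is below an explicit value $a_*$, no such equilibrium exists (Theorem 2). For a weakly regularized leader, the thresholds for existence and for learning therefore coincide.
- Above the threshold, in an explicit regime that includes all sufficiently small $a$, every equilibrium found with $o(N)$ queries has an indefinite leader Hessian, whose limiting spectrum does not depend on the algorithm (Theorem 3). Nash equilibria are then hard to find, even where they exist (Proposition 1).

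We do not treat the curve $b=b_*(a)$, and we do not quantify the dependence on the accuracy. Our learning rule is not the implicit update of [1], although the lower bounds apply to that update when it is computed from Hessian-vector products.

**Related Work.** Local convergence to differential Stackelberg equilibria, also called strict local minimax points, is established in [1–4]. Global convergence is known when the follower's problem is strongly concave or satisfies a Polyak–Łojasiewicz inequality [5]. A recent method has exactly the local minimax points as its possible limits, using grids of size exponential in the dimension [6]. In the worst case, even first-order solutions of constrained min-max problems require exponentially many queries [7, 8]. Non-Nash behavior of generative adversarial networks is studied in [9, 10].

Work on random games includes learning in random matrix games [11], their value [12], and critical point counts for a spin glass model of adversarial networks [13]. Our model is a two-player version of Fyodorov's random landscape [14].

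Several of our tools come from single-player spin glass optimization. That one scalar controls the bulk of the Hessian spectrum at every point is used by Subag [15]. Our rule adapts incremental message passing [16, 17], including the initial phase of [18, 19]. Deterministic limits of gradient methods on isotropic fields appear in [20]. Huang and Sellke [21] prove that low-degree algorithms and Langevin dynamics miss stable optima of certain spin glasses. The main additional difficulty here is that a single outlying eigenvalue, of either the follower's Hessian or the Schur complement, destroys an equilibrium. We know of no published global learning threshold for Stackelberg equilibria in a nonconvex-nonconcave model.

**Organization.** Section 2 gives the model and the results. Section 3 contains the convergence analysis and the lower bounds. Section 4 evaluates the formulas in an example, and Section 5 concludes. The Gaussian estimates are in the appendices.

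## 2 Preliminaries

The leader chooses $x\in\mathbb R^m$ to minimize $f$, and the follower chooses $y\in\mathbb R^n$ to maximize it. Write $z=(x,y)$ and $N=m+n$. Let $P_1,P_2$ be the projections onto the two action spaces, and let $D_1,D_2$ be the corresponding derivatives. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Norms are Euclidean or operator norms. Constants $c,C>0$ do not depend on $N$, and probability bounds are asserted for all large $N$.

### 2.1 Stackelberg Games

**Definition 1.** A symmetric block matrix $H$ is of *Nash type* if $H_{11}\succ0$ and $H_{22}\prec0$. It is of *Stackelberg type* if $H_{22}\prec0$ and $H_{11}-H_{12}H_{22}^{-1}H_{21}\succ0$. A point $z$ is an *$\varepsilon$-Nash* or *$\varepsilon$-Stackelberg equilibrium* if $\|\nabla f(z)\|\le\varepsilon$ and $\nabla^2f(z)$ is within $\varepsilon$ of a matrix of the corresponding type.

The case $\varepsilon=0$ gives the differential equilibria of [1]. Every $\varepsilon$-Nash equilibrium is an $\varepsilon$-Stackelberg equilibrium.

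We repeatedly use additivity of inertia: the number of positive eigenvalues of a symmetric matrix is that of an invertible diagonal block plus that of its Schur complement. Thus $H$ is of Stackelberg type if and only if $H_{22}\prec0$ and $\lambda_m(H)>0$. In particular, every $\varepsilon$-Stackelberg equilibrium satisfies
$$\lambda_1(D_2^2f)\le\varepsilon,\qquad \lambda_m(\nabla^2f)\ge-\varepsilon. \tag{1}$$

A *query* is a pair $(z,v)$, and its answer is $(f(z),\nabla f(z),\nabla^2f(z)v)$. Algorithms may be adaptive and randomized, with unlimited computation.

### 2.2 Gaussian Games

**Assumption 1.** We have $m/N\to\alpha\in(0,1)$, and we put $\beta=1-\alpha$. For fixed $a,b>0$,
$$f(z)=V(z)+\tfrac12z^\top Az,\qquad A=aP_1-bP_2 .$$
The field $V$ is centered Gaussian with
$$\mathbb E\,V(z)V(z')=\tfrac1NB\big(\tfrac12\|z-z'\|^2\big),\qquad B(r)=\sum_\ell\pi_\ell e^{-\nu_\ell r}.$$
The sum is finite and fixed, $\pi_\ell,\nu_\ell>0$, and $B''(0)=1$.

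This assumption holds throughout. The condition $B''(0)=1$ only fixes the scale of $f$. The second derivatives of $V$ are unbounded in both directions, so almost surely $f$ is neither convex in $x$ nor concave in $y$.

Write $B_j=(-1)^jB^{(j)}>0$ and $(\alpha_1,\alpha_2)=(\alpha,\beta)$. Decompose $V=\sum_\ell V_\ell$ into independent fields, one for each term of $B$. Differentiating the covariance gives
$$\nabla^2f(z)=W(z)+A+u(z)I,\qquad u(z)=-\sum_\ell\nu_\ell V_\ell(z). \tag{2}$$
At each fixed point, $W$, $u$ and $\nabla V$ are independent, and $W$ is a GOE matrix with off-diagonal variance $1/N$.

For $M=M_1P_1+M_2P_2$ with scalars $M_i$, put $\operatorname{av}(M)=\alpha M_1+\beta M_2$. For $w\in(-a,b)$ define $G_w=(A+wI)^{-1}$ and
$$\gamma(w)=\operatorname{av}(G_w),\qquad \chi(w)=\operatorname{av}(G_w^2)=\frac{\alpha}{(a+w)^2}+\frac{\beta}{(b-w)^2},\qquad U(w)=w+\gamma(w).$$
Then $\gamma'=-\chi$, $U'=1-\chi$, and $\chi$ is strictly convex. The set $\mathcal I=\{\chi<1\}$ is either empty or an interval $(w_-,w_+)$. Put
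$$u_\pm=U(w_\pm),\qquad u_F=b-2\sqrt\beta .$$

To define the threshold, for $t>0$ let
$$\psi(t)=\sqrt\beta+\frac{\alpha}{2t}+\sqrt{\frac{\alpha^2}{4t^2}+\frac{\alpha\sqrt\beta}{t}},\qquad \Psi(t)=t+\psi(t).$$
The square root is log-convex, so $\Psi$ is strictly convex. Let $a_*$ be its minimizer, let $s_*=\Psi(a_*)$, and set
$$b_*(a)=\begin{cases}s_*-a,&a\le a_*,\\ \psi(a),&a\ge a_*.\end{cases} \tag{3}$$

**Lemma 1.**

(a) If $b\ge b_*(a)$, then $\chi(w)\le1$ for some $w\ge0$. If $b>b_*(a)$, then $\mathcal I\ne\emptyset$, $w_+>0$, and $u_*:=U(w_*)<u_F$, where $w_*=\max(w_-,0)$.

(b) If $b<b_*(a)$ and $a+b\ge s_*$, then some $w\in\mathcal I$ has $w<0$ and $U(w)>u_F$.

(c) If $a+b$ is below $s_*$ and sufficiently close to it, then $\mathcal I\ne\emptyset$ and $u_->u_F$.

(d) If $\mathcal I\ne\emptyset$, then $a+u_-<2\sqrt\alpha$.

*Proof.* The number $\psi(t)$ is the root $p>\sqrt\beta$ of $(p-\sqrt\beta)^2/p=\alpha/t$. Implicit differentiation shows that $\Psi'(t)$ has the sign of $1-\alpha/t^2-\beta/\psi(t)^2$. If $\chi(w)\le1$, then $b-w>\sqrt\beta$, and hence
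$$u_F-U(w)=\frac{(b-w-\sqrt\beta)^2}{b-w}-\frac{\alpha}{a+w}\quad\text{has the sign of}\quad a+b-\Psi(a+w). \tag{4}$$

For (a), take $t=\max(a,a_*)$ and $w=t-a$. Then $b-w\ge\psi(t)$, so $\chi(w)\le1$. If $b>b_*(a)$, both inequalities are strict. Then $w\in\mathcal I$ and $w\ge w_*$, so (4) gives $u_*\le U(w)<u_F$.

Next suppose that $a+b=s_*$, and let $w_0=a_*-a$ and $p=\psi(a_*)$. Then $\chi(w_0)=1$ and
$$\frac{\alpha}{a_*^3}=\frac{(\alpha/a_*^2)^2}{\alpha/a_*}=\frac{(p+\sqrt\beta)^2}{p^3}>\frac{\beta}{p^3}.$$
Thus $\chi'(w_0)<0$ and $\mathcal I\ne\emptyset$. Nonemptiness of $\mathcal I$ is an open condition on $a+b$. Applying (4) at $w_-$ proves (c).

In (b) we have $a+b=\Psi(t_0)$ for some $t_0\in[a_*,a)$. At $w_0=t_0-a<0$ we have $U(w_0)=u_F$. Either $\chi(w_0)<1$, or $\chi(w_0)=1$ and $\chi'(w_0)<0$. Any slightly larger $w$ works.

For (d), $U$ decreases on $(-a,w_-]$, and this interval contains $\sqrt\alpha-a$. So $a+u_-\le a+U(\sqrt\alpha-a)<2\sqrt\alpha$. ∎

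The next lemma is proved in Appendix A. Distances between probability measures are in the bounded-Lipschitz metric.

**Lemma 2.** Fix $R,\eta>0$. With probability at least $1-e^{-cN}$ the following hold.

(a) For all $z$, $\ell$ and $j\le3$, we have $\|\nabla^jV_\ell(z)\|\le C\sqrt{\log(2+\|z\|)}$, where $C$ depends only on $B$. In particular, all points with $\|\nabla f\|\le1$ lie in a ball whose radius does not depend on $N$.

(b) For all $\|z\|\le R$, the spectral distribution of $D_1^2f(z)$ is within $\eta$ of the semicircle law with center $a+u(z)$ and radius $2\sqrt\alpha$. Moreover,
$$\lambda_1(D_2^2f(z))\ge u(z)-u_F-\eta,$$
and, if $\mathcal I\neq\emptyset$,
$$\lambda_m(\nabla^2f(z))\le u(z)-u_-+\eta .$$

### 2.3 Main Results and Implications

The learning rule starts at $z_0=0$ and sets $z_{t+1}=z_t+\delta_t$ for $0\le t<T$, where
$$\delta_t=-G_{w_t}\Big(\widehat F_t-\sum_{s<t}c_{t,s}\delta_s\Big),\qquad \widehat F_t=\frac1J\sum_{j=1}^J\nabla f\big(z_t+\sqrt{q_t}\,\mathbf n_{t,j}\big). \tag{5}$$
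The vectors $\mathbf n_{t,j}\sim\mathcal N(0,I/N)$ are independent. The deterministic scalars $q_t,w_t,c_{t,s}$ are specified in Section 3.2. Thus the leader descends with step size $1/(a+w_t)$, and the follower ascends with step size $1/(b-w_t)$. Each player uses only its own gradients and its own past steps.

**Theorem 1 (Learning above the threshold).** Suppose that Assumption 1 holds and $b>b_*(a)$. Put $c_0=(u_F-u_*)/2>0$. For every $\varepsilon\in(0,c_0)$ there are $T$, $J$ and a schedule, depending only on $(\alpha,a,b,B,\varepsilon)$, such that with probability tending to one
$$\|\nabla f(z_T)\|\le\varepsilon,\qquad D_2^2f(z_T)\preceq-c_0I,\qquad \lambda_m(\nabla^2f(z_T))>-\varepsilon .$$
In particular, $z_T$ is an $\varepsilon$-Stackelberg equilibrium.

The last assertion holds because $\nabla^2f(z_T)+\varepsilon I$ is of Stackelberg type. Note that the follower's margin $c_0$ does not shrink with $\varepsilon$.

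**Theorem 2 (Failure below the threshold).** Suppose that Assumption 1 holds and $b<b_*(a)$. There are $\varepsilon,c>0$ such that every algorithm making at most $cN$ queries outputs an $\varepsilon$-Stackelberg equilibrium with probability at most $e^{-cN}$. If $a+b<s_*$, which is automatic when $a\le a_*$, then with probability at least $1-e^{-cN}$ no such equilibrium exists in $\mathbb R^N$.

Call the game *rugged* if $\chi(0)=\alpha/a^2+\beta/b^2>1$. When $a\le\sqrt\alpha$, the game is rugged for every $b$.

**Theorem 3 (Learned equilibria are not Nash).** Suppose that Assumption 1 holds, $b>b_*(a)$, and the game is rugged. For every $\eta>0$ there are $\varepsilon,c>0$ such that the following holds for every algorithm making at most $cN$ queries, with probability at least $1-e^{-cN}$. If its output $z$ is an $\varepsilon$-Stackelberg equilibrium, then:

1. the spectral distribution of $D_1^2f(z)$ is within $\eta$ of the semicircle law with center $a+u_-$ and radius $2\sqrt\alpha$, which gives positive mass to $(-\infty,0)$;
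2. $|\lambda_m(\nabla^2f(z))|\le\eta$;
3. $z$ is not an $\varepsilon$-Nash equilibrium.

Part 2 shows that, in rugged games, the last inequality of Theorem 1 cannot be improved to a fixed positive margin. The lower bounds are not merely statements of nonexistence, as the following result shows. It is proved in Appendix B.

**Proposition 1.** Under Assumption 1, fix $b>2\sqrt\alpha+2\sqrt\beta$. For all sufficiently small $a>0$, a differential Nash equilibrium exists with probability tending to one. The same holds with $a$ and $b$ interchanged.

Since $\psi(t)<2\sqrt\beta+\alpha/t$, we have $s_*<2\sqrt\alpha+2\sqrt\beta$. So for such $b$ and small $a$, Theorems 1 and 3 both apply. Both kinds of equilibrium exist, but an approximate Stackelberg equilibrium costs $O(1)$ queries and an approximate Nash equilibrium costs $\Omega(N)$. For $a>2\sqrt\alpha+2\sqrt\beta$ and small $b$, Stackelberg equilibria exist but fall under Theorem 2.

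The results also bear on the question, raised in [1], of how roles should be assigned.

**Corollary 1.** In a rugged game satisfying Assumption 1, the lower bound of Theorem 2 applies to at least one of the two orders of play.

*Proof.* Reversing the order replaces $f$ by $-f$, swaps $(\alpha,a)$ with $(\beta,b)$, and replaces $w$ by $-w$. If Theorem 2 applied to neither order, Lemma 1(a) would give $w'\le0\le w$ with $\chi(w'),\chi(w)\le1$. Convexity would give $\chi(0)\le1$. ∎

**Overview of Analysis Techniques.** By (1) and Lemma 2, an equilibrium must have $u(z)$ approximately between $u_-$ and $u_F$. Our rule takes nearly orthogonal steps and ends with $u(z)$ near $u_*$. The history of play adds a low-rank term to the Hessian. Its sign is favorable for the follower, and a weighted Hardy inequality shows that it is harmless for the leader. For the lower bounds, the order in which information arrives makes a certain matrix triangular. Its determinant then restricts the values of $u(z)$ that any algorithm can reach.

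## 3 Convergence Analysis

### 3.1 The Game on an Explored Subspace

An *exploration* of length $k$ is an orthonormal sequence $e_1,\dots,e_k$, lying alternately in the two action spaces. Each $e_{j+1}$ must be a measurable function of an independent seed and of the restrictions of all $V_\ell$ and $\nabla V_\ell$ to $\operatorname{span}(e_1,\dots,e_j)$. Let $\mathcal E$ be the span of the whole sequence, $\Pi$ the projection onto it, and $\Pi^\perp=I-\Pi$. Note that $\Pi$ commutes with $P_1$ and $P_2$.

Any algorithm with $j$ queries defines an exploration of length $4j+2$ whose span contains its output. To see this, apply Gram–Schmidt to the two components of each queried vector and of the output, adding arbitrary directions when necessary.

**Lemma 3.** For all $R,\eta>0$ there is $c>0$ with the following property. For any exploration of length $k\le cN$ there are, on an enlarged probability space, smooth maps $\xi_\ell:\mathcal E\to\mathbb R^N$ such that (a)–(c) hold with probability at least $1-e^{-cN}$, for all $z,z'\in\mathcal E$ of norm at most $R$.

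(a) We have $\Pi^\perp\nabla V_\ell(z)=\Pi^\perp\xi_\ell(z)$. The function $V_\ell(z)-\langle z,\xi_\ell(z)\rangle$ and its first two derivatives along $\mathcal E$ have norm at most $\eta$.

(b) The function
$$\langle\xi_\ell(z),P_i\xi_{\ell'}(z')\rangle-\mathbf 1_{\ell=\ell'}\,\alpha_i\pi_\ell\nu_\ell e^{-\nu_\ell\|z-z'\|^2/2}$$
and its derivatives of order at most two in each variable have norm at most $\eta$.

(c) In the basis $(e_j)$, the matrix $\Pi\big(D\xi_\ell(z)+\nu_\ell\xi_\ell(z)z^\top\big)$ is within $\eta$ of a strictly lower triangular matrix.

In addition:

(d) Let $z\in\mathcal E$ be determined by the explored data. Given those data and the maps $\xi_\ell$, the compression $W^\perp$ of $W(z)$ to $\mathcal E^\perp$ is a GOE matrix with off-diagonal variance $1/N$.

The proof is in Appendix A. For $q\ge0$ define
$$V^q=\sum_\ell e^{-\nu_\ell q/2}V_\ell,\qquad \xi^q=\sum_\ell e^{-\nu_\ell q/2}\xi_\ell,\qquad \Gamma^q=D\xi^q,\qquad \hat\xi=\sum_\ell\nu_\ell\xi_\ell .$$
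We omit the superscript when $q=0$. Up to errors $O(\eta)$, Lemma 3 gives
$$\nabla V^q(z)=\xi^q(z)+\Gamma^q(z)^\top z,\qquad u(z)=-\langle z,\hat\xi(z)\rangle, \tag{6}$$
$$\langle\xi^q(z),P_i\xi^{q'}(z')\rangle=\alpha_iB_1\Big(\frac{q+q'+\|z-z'\|^2}{2}\Big). \tag{7}$$
Identity (7) may be differentiated twice in each variable. It also holds with $\xi^q$ replaced by $\hat\xi$, $q$ by $0$, and $B_1$ by $B_2$. At a single point this yields, again up to $O(\eta)$,
$$\Gamma^\top P_i\Gamma=\alpha_iI,\qquad \Gamma^\top P_i\xi=0,\qquad \langle\hat\xi,P_i\xi\rangle=\alpha_i. \tag{8}$$
We write $Q=\Pi\Gamma:\mathcal E\to\mathcal E$.

### 3.2 The Schedule

Assume $b>b_*(a)$ in Sections 3.2–3.4. Abbreviate
$$G_t=G_{w_t},\qquad\gamma_t=\gamma(w_t),\qquad \tau_t=B_1(q_t),\qquad v_t=B_2(q_t),\qquad \tau_{-1}=v_{-1}=0 .$$
The schedule will satisfy
$$q_t-q_{t+1}=\chi(w_t)(\tau_t-\tau_{t-1}),\qquad 0\le t<T. \tag{9}$$
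It depends on an integer $T_0$. In Sections 3.2–3.4, $o(1)$ refers to the limit $T_0\to\infty$.

*First phase.* If the game is rugged, let $\bar q>0$ solve $\chi(0)B_2(\bar q)=1$. Otherwise let $\bar q=0$. Set $q_0=\bar q+\chi(0)B_1(\bar q)$, and for $t<T_0$ set
$$w_t=0,\qquad q_{t+1}=q_0-\chi(0)B_1(q_t).$$
This satisfies (9). The map $q\mapsto q_0-\chi(0)B_1(q)$ fixes $\bar q$ and has derivative in $(0,1)$ to its right. Hence $q_t$ decreases to $\bar q$. If the game is not rugged, then $w_*=0$, and we stop with $T=T_0$ and put $S=\emptyset$.

*Second phase.* If the game is rugged, then $w_*=w_->0$ by Lemma 1(a). Put
$$h=q_{T_0}\big/\big\lceil q_{T_0}/(q_{T_0-1}-q_{T_0})\big\rceil ,$$
so that $h\to0$ and $h/(q_{T_0-1}-q_{T_0})\to1$. Decrease $q_t$ in steps of size $h$ until $q_T=0$. The function $\chi$ maps $(-a,w_-]$ onto $[1,\infty)$ with nonvanishing derivative. For $T_0\le t<T$, define $w_t$ in this interval by (9).

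Then $w_{T_0}$ and $w_{T_0+1}$ are $o(1)$. For $t>T_0$,
$$\frac1{\chi(w_t)}=\frac1h\int_{q_t}^{q_t+h}B_2(q)\,dq=v_t+O(h). \tag{10}$$
So $w_t$ increases in this range, and $w_{T-1}=w_--o(1)$. Put $S=\{T_0+1,\dots,T-2\}$.

*Momentum.* In both cases define $\omega_t=v_t(\gamma_t-\gamma_{t+1})$ for $t\le T-2$, and $\Omega_t=\sum_{s<t}\omega_s$. Set
$$c_{t,s}=\Omega_{s+1}-w_s\quad(s\le t-2),\qquad c_{t,t-1}=\Omega_{t-1}-w_{t-1}+\gamma_{t-1}v_{t-1}.$$

Let $\varkappa=-\chi'/\chi$ and $\Lambda_t=B_3(q_t)/B_2(q_t)$. The sequence $\Lambda_t$ is nondecreasing, because $B_2$ is log-convex. By (10), uniformly for $t\in S$,
$$0<\omega_t=w_{t+1}-w_t+O(h^2),\qquad \varkappa(w_t)\,\omega_t=\Lambda_th+O(h^2). \tag{11}$$
Also $\sum_{t\notin S}|\omega_t|=o(1)$. It follows that $\Omega_t=w_t+o(1)$ uniformly in $t$. Hence
$$\max_{s\le t-2}|c_{t,s}|=o(1),\qquad c_{t,t-1}=O(1),\qquad \Omega_{T-1}+\gamma_{T-1}v_{T-1}=u_*+o(1). \tag{12}$$

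### 3.3 First-Order Conditions

We first analyze (5) with $\widehat F_t$ replaced by $F_t=\nabla V^{q_t}(z_t)+Az_t$. The components of $z_1,\dots,z_T$ then define an exploration of length $2T$. The symbol $\simeq$ denotes equality up to terms that vanish in probability as $N\to\infty$ with the schedule fixed. Put $X_t=\xi^{q_t}(z_t)$ and $X_{-1}=0$.

**Lemma 4.** For $t<T$ we have $\delta_t\simeq-G_t(X_t-X_{t-1})$. For $0\le s\le t\le T$,
$$\|z_t-z_s\|^2\simeq q_s-q_t,\qquad \langle X_s,P_iX_t\rangle\simeq\alpha_i\tau_s,\qquad \Gamma^{q_t}(z_t)^\top P_iX_s\simeq-\alpha_iv_s(z_t-z_s). \tag{13}$$
Moreover, $\|\nabla f(z_T)\|=o(1)$ with probability tending to one.

*Proof.* Suppose that the formula for the steps and the distance formula hold for $z_0,\dots,z_t$. The other two formulas in (13) then follow at time $t$ from (7) and its derivative. In particular, the increments $X_s-X_{s-1}$, $s\le t$, are asymptotically orthogonal within each action space.

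Substituting $z_t\simeq-\sum_{s<t}G_s(X_s-X_{s-1})$ and summing by parts gives
$$\Gamma^{q_t}(z_t)^\top z_t\simeq\sum_{s\le t-2}\omega_s(z_t-z_s)+\gamma_{t-1}v_{t-1}\delta_{t-1},$$
where the right side is zero for $t=0$. We also have $X_{t-1}+Az_t\simeq-\sum_{s<t}w_s\delta_s$. So (6) gives
$$F_t\simeq X_t-X_{t-1}+\sum_{s<t}c_{t,s}\delta_s. \tag{14}$$

The update therefore yields $\delta_t\simeq-G_t(X_t-X_{t-1})$. This vector is asymptotically orthogonal to all earlier steps. Its squared length tends to $\chi(w_t)(\tau_t-\tau_{t-1})=q_t-q_{t+1}$. This completes the induction.

At $t=T$, we have $\|X_T-X_{T-1}\|^2\simeq\tau_T-\tau_{T-1}=o(1)$, and the last step has length $o(1)$. Together with (12) and orthogonality of the steps, (14) gives $\|F_T\|=o(1)$. Finally, $\|\nabla f(z_T)-F_T\|=O(q_T)=o(1)$ by Lemma 2(a). ∎

### 3.4 Second-Order Conditions

In this subsection all fields are evaluated at $z_T$, and $d_s=z_T-z_s$. For each fixed $T_0$, the estimates hold with probability tending to one as $N\to\infty$.

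**Lemma 5.** In the decomposition $\mathcal E\oplus\mathcal E^\perp$,
$$\nabla^2f(z_T)=\begin{pmatrix}Q+Q^\top-K&\Gamma^\top\Pi^\perp\\ \Pi^\perp\Gamma&W^\perp\end{pmatrix}+A+u_*I+o(1),\qquad K=\sum_{s\in S}\omega_s\Lambda_sd_sd_s^\top\succeq0. \tag{15}$$

*Proof.* Put $\bar\gamma_s=\gamma_s-\gamma_{s+1}$ for $s\le T-2$, and $\bar\gamma_{T-1}=\gamma_{T-1}$. The sum $\sum_s|\bar\gamma_s|$ is bounded. By Lemma 4 and (7),
$$\langle z_T,\xi(z)\rangle\simeq-\sum_{s<T}\bar\gamma_sB_1\Big(\frac{q_s+\|z-z_s\|^2}{2}\Big),$$
together with two derivatives in $z$. At $z=z_T$ the argument of $B_1$ is $\simeq q_s-q_T/2$. The second derivative there is therefore
$$\sum_{s<T}\bar\gamma_s\big(v_sI-B_3(q_s)d_sd_s^\top\big)+o(1)=u_*I-K+o(1).$$
Here we used (12), $\|d_{T-1}\|=o(1)$, and $\sum_{s\notin S}|\omega_s|=o(1)$. The same calculation with $\hat\xi$ gives $u(z_T)=u_*+o(1)$.

Differentiating the two statements of Lemma 3(a) gives the upper left and off-diagonal blocks. The lower right block comes from (2). ∎

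**Proposition 2 (The follower).** We have $\lambda_1(D_2^2f(z_T))\le u_*-u_F+o(1)$.

*Proof.* Let $M$ be the compression of the block matrix in (15) to the follower's space. Let $Q_2$ and $K_2$ be the corresponding compressions of $Q$ and $K$. Fix $\theta>\sqrt\beta$.

By Lemma 3(d) and Fact 2 of Appendix A, the lower right block of $(\theta+\beta/\theta)I-M$ is positive definite. Its inverse may be replaced by $I/\theta$ in the Schur complement. By (8), that Schur complement is asymptotically
$$\Big(\theta+\frac\beta\theta\Big)I-Q_2-Q_2^\top+K_2-\frac{\beta I-Q_2^\top Q_2}{\theta}=\frac{(\theta I-Q_2)^\top(\theta I-Q_2)}{\theta}+K_2\succeq0 .$$
Letting $\theta\downarrow\sqrt\beta$ gives $\lambda_1(M)\le2\sqrt\beta+o(1)$. Now add $u_*-b$. ∎

For the leader, the term $-K$ has the unfavorable sign. The next proposition shows that it nevertheless creates no descent direction.

**Proposition 3 (The leader).** For each fixed $\bar w\in\mathcal I$,
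$$\lambda_m(\nabla^2f(z_T))\ge u_*-U(\bar w)-o(1).$$

*Proof.* Put $G=G_{\bar w}$. Constants may depend on $\bar w$.

*Step 1: eliminating the unexplored directions.* Add $(U(\bar w)-u_*)I$ to (15) and discard the error term. By Fact 2, the lower right block $W^\perp+A+U(\bar w)I$ is invertible and has $m-T$ positive eigenvalues. Its inverse may be replaced by $G$ in the Schur complement. By (8),
$$\Gamma^\top\Pi^\perp G\Gamma\simeq\gamma(\bar w)I-Q^\top GQ .$$
The Schur complement is thus asymptotically
$$G^{-1}+Q+Q^\top+Q^\top GQ-K=YG^{-1}Y^\top-K,\qquad Y=I+Q^\top G. \tag{16}$$

By (8), $\|GQ\|$ is asymptotically at most $\sqrt{\chi(\bar w)}<1$, so $Y$ is invertible. On $\mathcal E$, the matrix $G^{-1}$ has $T$ positive eigenvalues. It suffices to show that (16) is within $o(1)$ of a matrix with $T$ positive eigenvalues. If the game is not rugged, then $K=0$ and we are done. Assume from now on that it is rugged, so that $q_T=0$.

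*Step 2: factoring $K$.* For $w\in(-a,w_-]$ define
$$r=\bar w-w,\qquad g=\frac{\gamma(w)-\gamma(\bar w)}{\chi(w)},\qquad \mu=r-g .$$
The identity $G_w-G=rG_wG$ gives
$$g=\frac{r\operatorname{av}(G_wG)}{\chi(w)},\qquad \mu=\frac{r^2\operatorname{av}(G_w^2G)}{\chi(w)}. \tag{17}$$
Both $g$ and $\mu$ are positive, because $0<\operatorname{av}(G_wG)\le\sqrt{\chi(w)\chi(\bar w)}<\chi(w)$. Write $r_t=r(w_t)$ and $\mu_t=\mu(w_t)$.

For $s\in S$ let $\tilde d_s=\sum_{t=s}^{T-1}r_t\delta_t$. Summation by parts gives
$$\tilde d_s=r_sd_s-\sum_{t=s}^{T-2}(w_{t+1}-w_t)d_{t+1}.$$
By Lemma 4,
$$Q^\top G\tilde d_s\simeq\sum_{t=s}^{T-1}\big(\gamma_t-\gamma(\bar w)\big)(v_td_t-v_{t-1}d_{t-1})=-\big(\gamma_s-\gamma(\bar w)\big)v_{s-1}d_{s-1}+\sum_{t=s}^{T-2}\omega_td_t+O(\sqrt h).$$
The steps in this range have length $O(\sqrt h)$. Adding the last two displays and using (10) and (11), we get
$$Y\tilde d_s=\mu_sd_s+O(\sqrt h).$$

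Put $p_s=\sqrt{\omega_s\Lambda_s}/\mu_s$, and let $Z$ be the matrix with columns $p_s\tilde d_s$, $s\in S$. Since $\sum_sp_s^2=O(1)$, we have $\|Z\|=O(1)$, and (16) equals
$$Y(G^{-1}-ZZ^\top)Y^\top+o(1).$$

We claim that
$$Z^\top GZ\preceq(1+O(h))I. \tag{18}$$
Given (18), multiply $Z$ by $1-O(h)$ so that $Z^\top GZ\prec I$. Apply additivity of inertia to $\begin{pmatrix}G^{-1}&Z\\Z^\top&I\end{pmatrix}$ using each diagonal block in turn. This shows that $G^{-1}-ZZ^\top$ has as many positive eigenvalues as $G^{-1}$, which finishes the proof. It remains to prove (18).

*Step 3: a differential inequality.* Let $\rho=\mu^2/g$. We have $g'=-1+\varkappa g$ and $\mu'=-\varkappa g$. Using (17) and $\chi'=-2\operatorname{av}(G_w^3)$,
$$-\rho'-\frac{\rho^2}{\mu^2}-\varkappa\mu=\frac\mu g\Big(\varkappa r-\frac{2\mu}g\Big)=\frac{2\mu r}{g}\left(\frac{\operatorname{av}(G_w^3)}{\operatorname{av}(G_w^2)}-\frac{\operatorname{av}(G_w^2G)}{\operatorname{av}(G_wG)}\right).$$
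Both ratios are weighted averages of $1/(a+w)>0$ and $-1/(b-w)<0$. Passing from the first to the second multiplies the weight of the positive number by $(a+w)/(a+\bar w)<1$. It multiplies the weight of the negative number by $(b-w)/(b-\bar w)>1$. The second average is therefore smaller, and
$$\varkappa\mu\le-\rho'-\rho^2/\mu^2. \tag{19}$$

*Step 4: the Hardy inequality.* Put $\sigma_t=\rho(w_t)/\Lambda_t>0$. Evaluate (19) at $w_t$ and multiply by $\omega_t/\Lambda_t$. Using (11) and $\Lambda_{t+1}\ge\Lambda_t$, we obtain
$$h\mu_t\le\sigma_t-\sigma_{t+1}-p_t^2\sigma_t^2+O(h^2),\qquad t\in S. \tag{20}$$

Let $\phi\in\mathbb R^S$ be a unit vector, and put $\vartheta_t=\sum_{s\in S,\,s\le t}p_s\phi_s=O(1)$. Then $Z\phi=\sum_{t=T_0+1}^{T-1}\vartheta_tr_t\delta_t$. By Lemma 4, (9) and (17), the steps in this sum are asymptotically $G$-orthogonal, and $r_t^2\langle\delta_t,G\delta_t\rangle\simeq h\mu_t$. Using (20), summation by parts, and $\vartheta_t^2-\vartheta_{t-1}^2\le2\vartheta_tp_t\phi_t$,
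$$\begin{aligned}\langle Z\phi,GZ\phi\rangle&=\sum_{t\in S}h\mu_t\vartheta_t^2+O(h)\\&\le\sum_{t\in S}\big(2\sigma_tp_t\vartheta_t\phi_t-\sigma_t^2p_t^2\vartheta_t^2\big)+O(h)\le\sum_{t\in S}\phi_t^2+O(h).\end{aligned}$$
This proves (18). ∎

*Proof of Theorem 1.* Since $u_*\ge u_-$, we can choose $\bar w\in\mathcal I$ with $U(\bar w)<u_*+\varepsilon/4$. Then choose $T_0$ large. By Lemma 4 and Propositions 2 and 3, the rule driven by $F_t$ satisfies all three inequalities with a fixed amount of slack.

Lemma 6 of Appendix B shows that the sampled gradient approximates $\nabla V^{q_t}(z)+Az$ to within $O(J^{-1/4})$, uniformly on any fixed ball. By Lemma 2(a), these vector fields and $\nabla^2f$ are Lipschitz on that ball, with constants independent of $N$. Induction over the $T$ steps shows that the two versions of $z_T$ differ by at most $C_TJ^{-1/4}$. Choosing $J$ large proves the theorem. ∎

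### 3.5 Limits on Arbitrary Learning Rules

We now allow all $a,b>0$.

**Proposition 4.** Fix $w\in\mathcal I\setminus\{0\}$ and $\eta_0>0$. There are $\varepsilon,c>0$ such that the following holds for every algorithm with at most $cN$ queries, with probability at least $1-e^{-cN}$. If its output satisfies $\|\nabla f(z)\|\le\varepsilon$, then
$$u(z)\le U(w)+\eta_0\quad\text{if }w>0,\qquad u(z)\ge U(w)-\eta_0\quad\text{if }w<0 .$$

*Proof.* By Lemma 2(a), we may assume that $z$ lies in a fixed ball. Apply Lemma 3 with a small $\eta$, and take $\varepsilon=\eta$. Put $G=G_w$, $p=\Pi\xi(z)$ and $\hat p=\Pi\hat\xi(z)$. By (6), the gradient bound gives
$$\Pi^\perp\xi=O(\eta),\qquad p+Q^\top z+Az=O(\eta).$$
Together with (8), this gives $Q^\top Gp=O(\eta)$ and $\langle\hat p,Gp\rangle=\gamma(w)+O(\eta)$. Hence
$$(G^{-1}+Q^\top)(z+Gp)=wz+O(\eta). \tag{21}$$

By Lemma 3(c), there is $\tilde Q=Q+O(\eta)$ such that $L=\tilde Q+\hat pz^\top$ is strictly lower triangular. The matrix $G$ is diagonal in the same basis. The matrix determinant lemma gives
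$$1=\det(I+GL)=\det(I+G\tilde Q)\cdot\Delta,\qquad \Delta=1+\big\langle\hat p,(G^{-1}+\tilde Q^\top)^{-1}z\big\rangle .$$
By (8), $\|G\tilde Q\|\le\sqrt{\chi(w)}+O(\eta)<1$. So the inverse above is bounded and $\det(I+G\tilde Q)>0$. It follows that $\Delta>0$.

On the other hand, (21) and (6) give
$$w\Delta=w+\langle\hat p,z+Gp\rangle+O(\eta)=U(w)-u(z)+O(\eta).$$
The left side has the sign of $w$. Taking $\eta$ small proves the claim. ∎

*Proof of Theorem 2.* Take $\varepsilon\le1$. By (1) and Lemma 2, every $\varepsilon$-Stackelberg equilibrium lies in a fixed ball and satisfies $u(z)\le u_F+2\varepsilon$.

Suppose first that $a+b<s_*$. Choose $a^+\ge a$ so that Lemma 1(c) applies to $(a^+,b)$, and let $u_-^+>u_F$ be the corresponding value of $u_-$. Increasing $a$ can only increase the eigenvalues of the Hessian. So (1), and Lemma 2(b) for $(a^+,b)$, give $u(z)\ge u_-^+-2\varepsilon$. For small $\varepsilon$ the two bounds are incompatible, and no equilibrium exists.

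If $a+b\ge s_*$, take $w<0$ from Lemma 1(b). Proposition 4 with $\eta_0=(U(w)-u_F)/2$ shows that an output with small gradient has $u(z)\ge u_F+\eta_0$. For small $\varepsilon$ it is not an equilibrium. ∎

*Proof of Theorem 3.* Here $w_->0$. Fix a small $\eta_0>0$. Proposition 4, with $w$ slightly larger than $w_-$, gives $u(z)\le u_-+\eta_0$. By (1) and Lemma 2(b), $u(z)\ge u_--\eta_0$ when $\varepsilon$ is small.

Parts 1 and 2 now follow from Lemma 2(b), (1) and Lemma 1(d). For small $\eta_0$, the leader's Hessian has eigenvalues below a fixed negative number. This gives part 3. ∎

## 4 Numerical Example

We evaluate the formulas for players of equal size, $\alpha=\beta=1/2$. No simulation is involved. Here $a_*\approx0.770$ and $s_*\approx2.553$. For $a\le a_*$, approximate Stackelberg equilibria are absent when $a+b<s_*$ and learnable when $a+b>s_*$.

Take $a=0.1$ and $b=2.9$, which gives a rugged game. Then $w_-\approx0.645$ and $u_-\approx1.094$. At the learned equilibrium, the top eigenvalue of the follower's Hessian is about $-0.39$. The bulk spectrum of the leader's Hessian fills approximately $[-0.22,\,2.61]$, with about $3.6\%$ of its mass below zero.

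The leader therefore has a number of independent descent directions proportional to $N$ if the follower stands still. It has essentially none once the follower responds. This is the qualitative pattern reported in the experiments of [1].

## 5 Conclusion

For Gaussian zero-sum games satisfying Assumption 1, one explicit curve separates bounded from at least linear query complexity for approximate differential Stackelberg equilibria. In rugged games above that curve, gradient play finds such equilibria, while no algorithm with sublinearly many queries finds a Nash equilibrium. Two questions remain open: whether the implicit update of [1] attains the same threshold without annealing, and what the threshold is for general-sum games.

## References

[1] T. Fiez, B. Chasnov, L. J. Ratliff. Convergence of learning dynamics in Stackelberg games. arXiv:1906.01217, 2019.

[2] C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.

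[3] T. Fiez, L. J. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. ICLR, 2021.

[4] Y. Wang, G. Zhang, J. Ba. On solving minimax optimization locally: a follow-the-ridge approach. ICLR, 2020.

[5] T. Fiez, L. J. Ratliff, E. Mazumdar, E. Faulkner, A. Narang. Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. NeurIPS, 2021.

[6] Y. Chen, K. Cui, J. Kim, W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

[7] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[8] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[9] H. Berard, G. Gidel, A. Almahairi, P. Vincent, S. Lacoste-Julien. A closer look at the optimization landscapes of generative adversarial networks. ICLR, 2020.

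[10] F. Farnia, A. Ozdaglar. Do GANs always have Nash equilibria? ICML, 2020.

[11] T. Galla, J. D. Farmer. Complex dynamics in learning complicated games. PNAS, 2013.

[12] R. Cosson, L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

[13] N. Baskerville, J. Keating, F. Mezzadri, J. Najnudel. A spin glass model for the loss surfaces of generative adversarial networks. J. Stat. Phys., 2022.

[14] Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. Phys. Rev. Lett., 2004.

[15] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.

[16] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.

[17] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. Ann. Probab., 2021.

[18] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

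[19] M. Sellke. Optimizing mean field spin glasses with external field. Electron. J. Probab., 2024.

[20] F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. Preprint, 2024.

[21] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

[22] P. Biane. On the free convolution with a semi-circular distribution. Indiana Univ. Math. J., 1997.

[23] M. Capitaine, C. Donati-Martin, D. Féral, M. Février. Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. Electron. J. Probab., 2011.

[24] A. Knowles, J. Yin. Anisotropic local laws for random matrices. Probab. Theory Related Fields, 2017.

[25] J. Alt, L. Erdős, T. Krüger, D. Schröder. Correlated random matrices: band rigidity and edge universality. Ann. Probab., 2020.

[26] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. Electron. Commun. Probab., 2000.

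[27] M. Ledoux. Isoperimetry and Gaussian analysis. Lecture Notes in Math. 1648, 1996.

[28] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

## A Mathematical Preliminaries

### A.1 Standard Facts and Proof of Lemma 2

**Fact 1** (Dudley's bound and Gaussian concentration [27]). Let $X(\theta)$ be a centered Gaussian process on a subset of a ball of radius $R$ in $\mathbb R^d$. Suppose that $\mathbb EX(\theta)^2\le\sigma^2/N$ and $\mathbb E(X(\theta)-X(\theta'))^2\le\sigma^2\|\theta-\theta'\|^2/N$. Then, with probability at least $1-2e^{-Nt^2/2}$,
$$\sup|X|\le C\sigma\sqrt{d\log(2+R)/N}+\sigma t .$$

**Fact 2.** Let $W$ be a GOE matrix with off-diagonal variance $1/N$.

1. The spectral distributions of $W_{11}$ and $W_{22}$ converge to centered semicircle laws of radii $2\sqrt\alpha$ and $2\sqrt\beta$. That of $W+A$ converges to a law $\varrho$. Deviations of fixed size have probability at most $e^{-cN^2}$ [26].
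2. If $\mathcal I\ne\emptyset$, then $(-u_+,-u_-)$ is a component of the complement of the support of $\varrho$, and $\varrho([-u_-,\infty))=\alpha$. See [22] and [23, Propositions 2.2 and 2.3].
3. For $w\in\mathcal I$, with probability tending to one, $W+A+U(w)I$ has a bounded inverse and exactly $m$ positive eigenvalues. For deterministic bounded vectors $v,v'$, the quantity $\langle v,((W+A+U(w)I)^{-1}-G_w)v'\rangle$ tends to zero in probability [24, 25].
4. For $\theta>\sqrt\beta$, the matrix $(\theta+\beta/\theta)I-W_{22}$ is positive definite with probability tending to one. Its inverse converges to $I/\theta$ in the sense of part 3 [24].

We apply parts 3 and 4 on $\mathcal E^\perp$, where the two dimensions are $m-T$ and $n-T$ with $T$ fixed.

*Proof of Lemma 2.* Apply Fact 1 to $\nabla^jV_\ell(z)[v_1,\dots,v_j]$ with $\|v_i\|\le1$ and $\|z\|\le2^l$. Take $t$ proportional to $\sqrt{l+1}$ and sum over $l\ge0$. This proves the bound in (a). The last claim of (a) follows from $\|Az\|\ge\min(a,b)\|z\|$.

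By (a), $W(z)$ is Lipschitz on the ball of radius $R$. Take a net of this ball with $e^{O(N)}$ points. By Fact 2(1) and a union bound, the three spectral distributions are close to their limits at every net point, and hence throughout the ball. With (2), this gives the first two claims of (b).

By Fact 2(2), $\varrho([-u_-+\eta/2,\infty))<\alpha$. So fewer than $m$ eigenvalues of $W(z)+A$ exceed $-u_-+\eta$, which gives the last claim. ∎

### A.2 Proof of Lemma 3

The construction is carried out for all $\ell$ simultaneously, and we drop this index. In any orthonormal coordinates,
$$\tilde V(z):=e^{\nu\|z\|^2/2}V_\ell(z)=\sqrt{\frac\pi N}\sum_{\mathbf i}g_{\mathbf i}\frac{\nu^{|\mathbf i|/2}z^{\mathbf i}}{\sqrt{\mathbf i!}},$$
where $\mathbf i$ ranges over multi-indices and the $g_{\mathbf i}$ are independent standard Gaussians. Let $\operatorname{top}(\mathbf i)$ be the largest coordinate that appears in $\mathbf i$, with $\operatorname{top}(0)=0$.

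*Conditioning.* After $j$ steps, use coordinates that begin with $e_1,\dots,e_j$. The observed data consist exactly of the coefficients of degree at most one in the remaining $N-j$ variables. We claim that, given these data, all other coefficients are independent standard Gaussians.

This holds for $j=0$. If it holds for $j$, the conditional law of the unobserved part of the series is invariant under rotations of the remaining variables. We may therefore take $e_{j+1}$ as the next coordinate vector. Step $j+1$ then reveals a fixed subfamily of the unobserved coefficients, which proves the claim for $j+1$.

The newly revealed coefficients are of two kinds. Both are indexed by $\mathbf i$ with $\operatorname{top}(\mathbf i)=j+1$:

- the coefficient of $z^{\mathbf i}$, when $\mathbf i_{j+1}\ge2$;
- the coefficients of $z^{\mathbf i}z_l$ for $l>j+1$.

For each such $\mathbf i$, the coefficients of the second kind form a standard Gaussian vector in $\operatorname{span}(e_1,\dots,e_{j+1})^\perp$. Add to it $\sum_{l\le j+1}g'_{\mathbf i,l}e_l$, where the $g'_{\mathbf i,l}$ are new independent standard Gaussians, and call the result $h_{\mathbf i}$. Let $h_0$ be the vector of linear coefficients.

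At each step the new variables are standard given the past. Hence the $h_{\mathbf i}$ are independent $\mathcal N(0,I_N)$ vectors. Likewise, the coefficients of the first kind, together with $g_0$, are independent standard Gaussians.

*The maps.* Identify $\mathcal E$ with $\mathbb R^k$, and define
$$\Xi(z)=\sqrt{\frac{\pi\nu}N}\sum_{\mathbf i\in\mathbb N^k}h_{\mathbf i}\frac{\nu^{|\mathbf i|/2}z^{\mathbf i}}{\sqrt{\mathbf i!}},\qquad \xi_\ell(z)=e^{-\nu\|z\|^2/2}\,\Xi(z).$$
By construction, $\Pi^\perp\nabla V_\ell=\Pi^\perp\xi_\ell$ on $\mathcal E$. As a field on $\mathbb R^k$, $\xi_\ell$ has $N$ independent Gaussian coordinates, each with covariance $\pi\nu e^{-\nu\|z-z'\|^2/2}/N$.

*Part (b).* For fixed points and directions, Bernstein's inequality gives the estimate with failure probability $2e^{-c\eta^2N}$. Fact 1 bounds the first three derivatives of $\xi_\ell$ on the ball by a constant. A net of $(C/\eta)^{O(k)}$ parameter values therefore suffices. The union bound succeeds when $k/N$ is small.

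*Parts (a) and (c).* Put $\varphi_l(z)=\langle e_l,\Xi(z_1,\dots,z_{l-1},0,\dots,0)\rangle$. Every nonconstant monomial has degree either one or at least two in its top variable. Hence, on $\mathcal E$,
$$\tilde V(z)=\mathcal R_0(z)+\sum_{l\le k}z_l\varphi_l(z),\qquad \langle e_l,\Xi(z)\rangle=\varphi_l(z)+\mathcal R_l(z).$$
Here $\mathcal R_0$ collects $g_0$ and the coefficients of the first kind, and $\mathcal R_l$ collects the coefficients $g'_{\mathbf i,l}$.

The fields $\mathcal R_0,\dots,\mathcal R_k$ are independent Gaussian series, each obtained from a full series of the above form by deleting terms. Deleting terms can only reduce variances. Write $\mathcal R=(\mathcal R_l)_{1\le l\le k}$. Fact 1 with $d=O(k)$ bounds $\mathcal R_0$, $\mathcal R$ and their first two derivatives by $C(\sqrt{k/N}+t)$ on the ball. Parts (a) and (c) now follow from
$$V_\ell-\langle z,\xi_\ell\rangle=e^{-\nu\|z\|^2/2}\big(\mathcal R_0-\langle z,\mathcal R\rangle\big),\qquad \Pi(D\xi_\ell+\nu\xi_\ell z^\top)=e^{-\nu\|z\|^2/2}(D\varphi+D\mathcal R),$$
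because $D\varphi$ is strictly lower triangular.

*Part (d).* For $z\in\mathcal E$, the compression of $\nabla^2V_\ell+\nu V_\ell I$ to $\mathcal E^\perp$ equals that of $e^{-\nu\|z\|^2/2}\nabla^2\tilde V$. It involves only unobserved coefficients. It is therefore conditionally GOE with off-diagonal variance $\pi\nu^2/N$. Sum over $\ell$ and use $B''(0)=1$. ∎

## B Extended Analysis

### B.1 Smoothing by Sampling

**Lemma 6.** Fix $q\ge0$, $R>0$ and $J\ge1$. Let $\mathbf n_1,\dots,\mathbf n_J\sim\mathcal N(0,I/N)$ be independent of each other and of $V$. With probability tending to one,
$$\sup_{\|z\|\le R}\Big\|\frac1J\sum_j\nabla f(z+\sqrt q\,\mathbf n_j)-\nabla V^q(z)-Az\Big\|\le CJ^{-1/4},$$
where $C$ does not depend on $J$.

*Proof.* The vectors $\mathbf n_j$ are asymptotically orthonormal, so the quadratic part of $f$ contributes $O(J^{-1/2})$.

Condition on these vectors. The field $J^{-1}\sum_jV_\ell(\cdot+\sqrt q\,\mathbf n_j)-e^{-\nu_\ell q/2}V_\ell$ is stationary and Gaussian. Its derivative in the directions $v_1,\dots,v_i$ has variance
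$$\frac{\pi_\ell}N\,\mathbb E\Big[|\Phi(\mathbf k)|^2\prod_{l\le i}\langle\mathbf k,v_l\rangle^2\Big],\qquad \Phi(\mathbf k)=\frac1J\sum_je^{\mathrm i\sqrt q\langle\mathbf k,\mathbf n_j\rangle}-e^{-\nu_\ell q/2},$$
where $\mathbf k\sim\mathcal N(0,\nu_\ell I)$. We have $|\Phi|\le2$ and $\mathbb E|\Phi|^2\to(1-e^{-\nu_\ell q})/J$.

For $i\le2$ and unit directions, Cauchy–Schwarz bounds the variance by $CJ^{-1/2}/N$. Fact 1 completes the proof. ∎

### B.2 Proof of Proposition 1

By symmetry it suffices to treat small $a$. Choose $\bar u$ and $\kappa>0$ with
$$2\sqrt\alpha+5\kappa<\bar u<b-2\sqrt\beta-5\kappa .$$
Let $\epsilon>0$ be small. For $z=(x,0)$, let $\mathcal A_z$ be the event
$$\|\nabla V(z)\|\le\epsilon,\qquad |u(z)-\bar u|\le\kappa,\qquad \|W_{ii}(z)\|\le2\sqrt{\alpha_i}+\kappa\quad(i=1,2).$$
The three conditions are independent. Their probabilities are at least $(c\epsilon)^N$, $e^{-CN}$ and $1/2$, respectively. So $p:=\mathbb P(\mathcal A_z)\ge\epsilon^{2N}$.

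Put $R=\epsilon^{-1-3/\alpha}$. By comparison of volumes, the ball of radius $R$ in the leader's space contains a $(1/\epsilon)$-separated set $\mathcal X$ with $|\mathcal X|\ge\epsilon^{-2N}\ge1/p$.

*Near independence.* The event $\mathcal A_z$ depends only on the coefficients of degree at most two in the series of Appendix A.2, recentered at $z$. For two centers with difference $d$, the cross-covariances of the coefficients have generating function
$$\exp\Big(\nu_\ell\big(-\tfrac12\|d\|^2-\langle d,v\rangle+\langle d,v'\rangle+\langle v,v'\rangle\big)\Big).$$
Take $d$ along the first coordinate axis. The cross-covariance matrix then splits into blocks of size at most three, with entries at most $C(1+\|d\|)^4e^{-\nu_\ell\|d\|^2/2}$. For distinct points of $\mathcal X$, its norm is at most $\epsilon^4$.

Gaussian hypercontractivity [28] states that $\mathbb E[\phi\phi']\le\|\phi\|_{1+r}\|\phi'\|_{1+r}$ for functions of two jointly Gaussian standard vectors whose cross-covariance has norm at most $r$. Thus $\mathbb P(\mathcal A_z\cap\mathcal A_{z'})\le p^{2-2\epsilon^4}$. The second moment inequality gives
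$$\mathbb P\Big(\bigcup_{z\in\mathcal X}\mathcal A_z\Big)\ge\tfrac12p^{2\epsilon^4}\ge e^{-\epsilon^3N}.$$

*Raising the probability.* Write the finitely many variables involved as a linear image of a standard Gaussian vector. By Gaussian isoperimetry [27], with probability tending to one this vector is within distance $\epsilon\sqrt N$ of the union above. The variables $u(z)$, $\langle v,\nabla V(z)\rangle$ and $\langle v,W(z)v\rangle$, for unit $v$, have standard deviation $O(N^{-1/2})$. Such a displacement therefore changes each of them by at most $C\epsilon$.

Consequently, if $a\le\epsilon/R$, then with probability tending to one some $z\in\mathcal X$ satisfies
$$\|\nabla f(z)\|\le C\epsilon,\qquad D_1^2f(z)\succeq2\kappa I,\qquad D_2^2f(z)\preceq-2\kappa I .$$

*An exact equilibrium.* These bounds imply $\|\nabla^2f(z)^{-1}\|\le1/(2\kappa)$. By Lemma 2(a), the Hessian has Lipschitz constant $O(\sqrt{\log(1/\epsilon)})$ on the unit ball about $z$.

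For small $\epsilon$, the map $z'\mapsto z'-\nabla^2f(z)^{-1}\nabla f(z')$ is therefore a contraction of the ball of radius $C\epsilon/\kappa$ about $z$. Its fixed point is a critical point of $f$. The Hessian there differs from $\nabla^2f(z)$ by less than $\kappa$, so it is a differential Nash equilibrium. ∎
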